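# The Best Worst-Case Rate of the Search-Free Solodov–Svaiter Newton Method on Convex Functions Is $k^{-9/5}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** As an application of their hybrid extragradient–proximal algorithm, Solodov and Svaiter proposed a method for a monotone equation $F(x)=0$ with $\gamma$-Lipschitz Jacobian. It takes one regularized Newton step and one extragradient step, with parameter $c_k=\theta_k(\gamma\|F(x^k)\|)^{-1/2}$, $\theta_k\in[0.1,1]$. Let $F$ be the gradient of a convex function that has a minimizer and a bounded Hessian. We show that every deterministic choice of $\theta_k$ without linesearch needs $\Omega(\varepsilon^{-5/9})$ iterations to reach accuracy $\varepsilon$ on some function of two variables. We also show that $O(\varepsilon^{-5/9})$ iterations suffice in every dimension if $\theta_k\in[0.1,0.2]$. For small $\varepsilon$, the two bounds agree up to an absolute factor. The resulting best-iterate rate $k^{-9/5}$ is slower than the rate $k^{-2}$ known for the same iteration without the extragradient step. For general monotone equations with bounded Jacobian, we obtain the bounds $\Omega(\varepsilon^{-10/9})$ and $O(\varepsilon^{-6/5})$.

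**Mathematics Subject Classifications (2020):** 90C25, 90C60, 49M15, 47H05.

**Key words:** regularized Newton method, extragradient step, proximal point method, worst-case complexity, lower bound.

## 1. Introduction

This paper concerns the problem

$$\text{find } x\in\mathbb R^n \text{ such that } F(x)=0, \tag{1.1}$$

where $F$ is monotone and its Jacobian $\nabla F$ is Lipschitz continuous with constant $\gamma$. Convex minimization is the special case $F=\nabla f$.

Solodov and Svaiter [13] showed that proximal subproblems may be solved with a fixed relative error, provided an extragradient step follows. In [13, Section 5.2] they observed that one Newton step is accurate enough if the proximal parameter is tied to the residual. This gives the iteration

$$\begin{aligned}
c_k&=\theta_k\,(\gamma\|F(x^k)\|)^{-1/2},\qquad \theta_k\in[0.1,1],\\
y^k&=x^k-(I+c_k\nabla F(x^k))^{-1}c_kF(x^k),\\
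x^{k+1}&=x^k-c_kF(y^k).
\end{aligned}\tag{1.2}$$

It needs no linesearch, and it converges whenever (1.1) is solvable. No global rate is given in [13], and we know of none in later work.

Rates are known for the closest relatives of (1.2). Monteiro and Svaiter [10, 11] keep both steps, but search for a parameter with $\gamma c_k\|y^k-x^k\|$ of order one. They reach residual $\varepsilon$ in $O(\varepsilon^{-1})$ iterations. Alves and Svaiter [1] replace the search by a homotopy. Jiang and Yoon [8] add anchoring and obtain the optimal order $\varepsilon^{-2/5}$, up to the cost of a linesearch.

For convex minimization, Attouch, Alves and Svaiter [3] obtained the rate $O(k^{-2})$ for a proximal-Newton method whose parameter is tied to the step length. Mishchenko [9] and Doikov and Nesterov [5] then showed that the square-root formula in (1.2) is enough. If $\theta_k$ is constant, the sublevel sets are bounded, and the last line of (1.2) is replaced by $x^{k+1}=y^k$, then $f(x^k)-\min f=O(k^{-2})$.

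These results suggest that (1.2) should need $O(\varepsilon^{-1/2})$ iterations for gradients and $O(\varepsilon^{-1})$ in general. We show that both expectations are false. Suppose that $\|\nabla F\|\le L$ and that a solution lies within distance $R$ of $x^0$. For gradients and small $\varepsilon$, the relevant quantity is

$$Q(\varepsilon)=\Big(\frac{L}{\gamma R}\Big)^{2/9}\Big(\frac{\gamma R^2}{\varepsilon}\Big)^{5/9}. \tag{1.3}$$

Up to absolute factors, no deterministic search-free choice of $\theta_k\in[0.1,1]$ guarantees fewer than $Q(\varepsilon)$ iterations, and every choice in $[0.1,0.2]$ attains this bound. Thus the extragradient step, which [13] shows to be necessary for convergence of the general scheme, worsens the exponent in this application.

The cause is as follows. The extragradient step displaces $y^k$ by $c_k$ times the error of the Newton model. If the displacement has a component in a direction of large curvature, it inflates $\|F(x^{k+1})\|$, and the next step is then too short. Convexity limits this effect, because a model error must be paid for by a decrease of the gradient norm along nearby exact proximal sequences. The exponent in (1.3) comes from balancing the two effects.

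Section 2 compares one step of (1.2) with an exact proximal step. Section 3 describes the slow example and states the main theorems, which are proved in Section 4. Section 5 gives a single function that is slow at all large $k$ and treats general monotone equations.

## 2. Newton Steps and Exact Proximal Steps

For $t>0$, replacing $F$ by $x\mapsto F(tx)/(\gamma t^2)$ transforms a run of (1.2) into a run with the same $\theta_k$. The constants change according to

$$(\gamma,L,R,\varepsilon)\mapsto\Big(1,\ \frac{L}{\gamma t},\ \frac Rt,\ \frac{\varepsilon}{\gamma t^2}\Big). \tag{2.1}$$

We therefore take $\gamma=1$ in all lemmas, constructions and proofs.

Consider one step of (1.2) from $x$ to $x^+$, without indices, and put

$$s=y-x,\qquad v=F(y),\qquad E=F(y)-F(x)-\nabla F(x)s,\qquad r=cE.$$

The Newton equation gives $r=cv+s$, so that $x^+=y-r$. Monotonicity gives $\|s\|\le c\|F(x)\|$. Hence

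$$c\|s\|\le\theta^2,\qquad \|E\|\le\tfrac12\|s\|^2,\qquad \big|\,c\|v\|-\|s\|\,\big|\le\|r\|\le\tfrac12\theta^2\|s\|. \tag{2.2}$$

For an arbitrary point $p$, let

$$p^+=(I+cF)^{-1}p,\qquad \bar s=p^+-p=-cF(p^+).$$

From $\langle F(p^+)-F(p),\bar s\rangle\ge0$ we get $\|F(p^+)\|\le\|F(p)\|$. The first lemma is the computation of [13, Lemma 2.3], with the solution replaced by a moving point.

**LEMMA 2.1.** *For every $p$,*

$$\|x^+-p^+\|^2+\|s-\bar s\|^2\le\|x-p\|^2+\|r\|^2.$$

*Proof.* Let $\zeta=y-p^+$ and $d=s-\bar s$. Then $x-p=\zeta-d$, $x^+-p^+=\zeta-r$ and $r-d=c(F(y)-F(p^+))$. The right side minus the left side equals $2\langle\zeta,r-d\rangle\ge0$. □

In particular, if $F(x^*)=0$, then

$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\tfrac34\|s\|^2. \tag{2.3}$$

For the rest of this section, $F=\nabla f$ with $f$ convex, and $H=\nabla^2f$. The next lemma is the discrete form of a known estimate for gradient flows [2, Chapter 4]. For a minimizer $\xi$, see also [7].

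**LEMMA 2.2.** *Let $p^{i+1}=(I+c_iF)^{-1}p^i$ for $0\le i<m$, and let $T=\sum_{i<m}c_i>0$. Then, for every $\xi$,*

$$\|F(p^m)\|^2\le\|F(\xi)\|^2+\|p^0-\xi\|^2/T^2.$$

*Proof.* Let $t_i=\sum_{j<i}c_j$, $w^i=F(p^i)$ and

$$V_i=t_i^2\|w^i\|^2+2t_i(f(p^i)-f(\xi))+\|p^i-\xi\|^2.$$

Convexity gives

$$\begin{aligned}
f(p^{i+1})&\le f(p^i)-c_i\|w^{i+1}\|^2,\\
\|p^{i+1}-\xi\|^2&\le\|p^i-\xi\|^2-2c_i(f(p^{i+1})-f(\xi))-c_i^2\|w^{i+1}\|^2.
\end{aligned}$$

Therefore $V_{i+1}-V_i\le t_i^2(\|w^{i+1}\|^2-\|w^i\|^2)\le0$, and $V_m\le\|p^0-\xi\|^2$. On the other hand, $f(p^m)-f(\xi)\ge\langle F(\xi),p^m-\xi\rangle$ implies $V_m\ge T^2(\|w^m\|^2-\|F(\xi)\|^2)$. □

Convexity also restricts how the Hessian can vary along a line. We obtain the restriction from Glaeser's inequality for nonnegative functions [6].

**LEMMA 2.3.** *For every point $p$, unit vector $\tau$ and $t\ge0$,*

$$\|(H(p+t\tau)-H(p))\tau\|^2\le4\,\langle F(p+t\tau)-F(p),\tau\rangle.$$

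*Proof.* The function $\phi(p)=\langle F(p+t\tau)-F(p),\tau\rangle$ is nonnegative. Since $H$ is symmetric, $\nabla\phi(p)=(H(p+t\tau)-H(p))\tau$, and this gradient is 2-Lipschitz. Thus

$$0\le\phi\big(p-\tfrac12\nabla\phi(p)\big)\le\phi(p)-\tfrac14\|\nabla\phi(p)\|^2. \qquad\square$$

We can now bound the error of the Newton model by the progress of a nearby exact step.

**LEMMA 2.4.** *Suppose that $\theta\le0.2$ and $\|v\|>1$. For any $p$, let*

$$\rho^2=\|x-p\|^2+\|r\|^2,\qquad \delta=\|F(p)\|^2-\|F(p^+)\|^2.$$

*Then $\|E\|^2\le13\|s\|^2(\rho^2+\delta)$.*

*Proof.* Lemma 2.1 gives $\|s-\bar s\|\le\rho$, and (2.2) gives $c\le1.02\|s\|$. If $\|F(p^+)\|\le1/2$, then $\|\bar s\|\le0.51\|s\|$. Hence $\|s\|\le3\rho$, and the claim follows from $\|E\|\le\|s\|^2/2$.

Otherwise, let $\tau=\bar s/\|\bar s\|=-F(p^+)/\|F(p^+)\|$, and let $M_t=H(p+t\bar s)-H(p)$ for $t\in[0,1]$. By monotonicity, and because $\|F(p)\|+\|F(p^+)\|\ge1$,

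$$\langle F(p+t\bar s)-F(p),\tau\rangle\le\langle F(p^+)-F(p),\tau\rangle\le\|F(p)\|-\|F(p^+)\|\le\delta.$$

Lemma 2.3 now gives $\|M_t\tau\|\le2\sqrt\delta$.

Let $s_\perp$ be the component of $s$ orthogonal to $\tau$. The pairs $(s,\bar s)$ and $(s,s-\bar s)$ span parallelograms of equal area, so $\|\bar s\|\|s_\perp\|\le\|s\|\rho$. Since $\|M_t\|\le t\|\bar s\|$, it follows that

$$\|M_ts\|\le\|s\|(2\sqrt\delta+t\rho).$$

Moreover, $\|H(x+ts)-H(x)-M_t\|\le(2+t)\rho$. Inserting these bounds in $E=\int_0^1(H(x+ts)-H(x))s\,dt$ yields $\|E\|\le\|s\|(3\rho+2\sqrt\delta)$. The Cauchy–Schwarz inequality completes the proof. □

## 3. The Method and a Slow Example

**ALGORITHM 3.1** ([13, Section 5.2]).

*Initialization:* A point $x^0$ is given.

*Iteration:* At step $k$, stop if $F(x^k)=0$. Otherwise select $\theta_k\in[0.1,1]$ and compute $c_k$, $y^k$ and $x^{k+1}$ from (1.2).

A *search-free rule* selects $\theta_k$ as a deterministic function of the points $x^0,y^0,\dots,y^{k-1},x^k$ and of the values there of $F$, $\nabla F$ and, in the gradient case, $f$. It may also depend on $\gamma,L,R$ and on the target accuracy. Every prescribed sequence $\{\theta_k\}$ is such a rule.

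Let $\mathcal M(\gamma,L,R)$ be the class of pairs $(F,x^0)$, in any dimension, such that $F$ is monotone, $\nabla F$ is $\gamma$-Lipschitz, $\|\nabla F\|\le L$, and $F$ has a zero within distance $R$ of $x^0$. Let $\mathcal C(\gamma,L,R)$ be the subclass with $F=\nabla f$. For a run of the algorithm, define

$$N(\varepsilon)=\inf\{k:\ \|F(x^k)\|\le\varepsilon\ \text{ or }\ \|F(y^k)\|\le\varepsilon\}.$$

We now construct the example. It is fitted to the iterates, as are the slow examples of Cartis, Gould and Toint [4], and it is revealed gradually, as by a resisting oracle [12].

Fix $L>0$ and a search-free rule, and let $\Lambda=L/3$. We take

$$f(u,z)=h(u)+\frac\Lambda2(u-z)^2,\qquad h''(u)=\sum_k(\ell_k-|u-m_k|)_+, \tag{3.1}$$

with $m_0=0$, $h(0)=0$ and $h'(0)=-a_0$, where $a_0>0$ is small. The $k$th summand is a *tent* with center $m_k$, height $\ell_k$ and area $\ell_k^2$. The tents will have disjoint supports, ordered from left to right. So $f$ is convex and its Hessian is 1-Lipschitz. Also $\|\nabla^2f\|\le L$ if all heights are at most $\Lambda$.

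With $q=\Lambda(u-z)$, we have

$$F=(h'(u)+q,\,-q),\qquad \|F\|\ge|h'(u)|/\sqrt2. \tag{3.2}$$

Write $x^k=(u_k,z_k)$, $q_k=\Lambda(u_k-z_k)$ and $a_k=-h'(m_k)$.

Let $\omega(a)$ be either the constant $1$ or the function $\log^{-2}(1/a)$. The second choice is used only in Section 5.1. To a slope $a>0$ we associate the scales

$$\hat s=\Big(\frac{\omega(a)a^5}{\Lambda^2}\Big)^{1/9},\qquad \hat c=\frac{\hat s}{a},\qquad \hat q=\hat c^{-2},\qquad \hat\ell=\Big(\frac{a\hat s}{\omega(a)}\Big)^{1/2}. \tag{3.3}$$

They satisfy

$$\Lambda\hat c\,\hat s\,\hat\ell=\hat q,\qquad a\ll\hat q\ll\hat\ell\ll\hat s\ll1/\hat c\ll1\quad(a\to0), \tag{3.4}$$

where $\ll$ means that the ratio tends to zero. Indeed, the exponents of $a$ in this chain are $1,\frac89,\frac79,\frac59,\frac49,0$.

In the construction, the scales are evaluated at $a_k$. The symbol $o(1)$ refers to $a_0\to0$, uniformly in $k$ and in the rule. The constants in $O(\cdot)$ and $\asymp$ are absolute. We maintain the conditions

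$$|u_k-m_k|\le\frac{\ell_k}2,\qquad \frac1{2000}\le\frac{\ell_k}{\hat\ell}\le2,\qquad \frac12\le\frac{q_k/\hat q}{\ell_k/\hat\ell}\le2. \tag{3.5}$$

They hold for $k=0$ if we choose $u_0=0$, $\ell_0=\hat\ell$ and $q_0=\hat q$.

Suppose that tents $0,\dots,k$ have been placed and (3.5) holds. Then

$$b_k:=h''(u_k)\in[\ell_k/2,\ell_k],\qquad h'(u_k)=-(1+o(1))a_k,\qquad \|F(x^k)\|=(\sqrt2+o(1))q_k.$$

Whichever $\theta_k$ the rule selects, it follows that

$$\frac1{300}\le\frac{c_k^2\ell_k}{\hat c^2\hat\ell}\le\frac32,\qquad c_k\asymp\hat c. \tag{3.6}$$

The Newton equations for $s^k=(s_1,s_2)$ are equivalent to

$$(1+c_kb_k)s_1+s_2=-c_kh'(u_k),\qquad \Big(1+\frac1{c_k\Lambda}\Big)s_2-s_1=\frac{q_k}\Lambda.$$

The second equation says that $q=s_2/c_k$ at $y^k$. By (3.4), both $s_1$ and $s_2$ equal $(\frac12+o(1))c_ka_k$. We place the next tent by setting

$$m_{k+1}=u_k+s_1,\qquad \ell_{k+1}=\frac{c_kb_ks_1}{\hat c\,\hat s}.$$

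By (3.6),

$$\frac{\ell_{k+1}}{\hat\ell}=\Big(\frac12+o(1)\Big)\frac{c_k^2\ell_k}{\hat c^2\hat\ell}\cdot\frac{b_k}{\ell_k}\in\Big[\frac1{1300},\,1\Big].$$

Since $\hat\ell\ll\hat s$, the new tent lies to the right of $m_k+\ell_k$. It therefore changes none of the data that the rule has seen.

The model error is $E^k=(e,0)$, where

$$e=h'(m_{k+1})-h'(u_k)-b_ks_1=O(\hat\ell^2)-b_ks_1=-(1+o(1))b_ks_1.$$

From $x^{k+1}=y^k-c_kE^k$ and (3.4), we obtain

$$u_{k+1}-m_{k+1}=O(\hat c\,\hat s\,\hat\ell)=o(\hat\ell),\qquad q_{k+1}=\frac{s_2}{c_k}-\Lambda c_ke=(1+o(1))\,\hat q\,\frac{\ell_{k+1}}{\hat\ell}.$$

Finally, $a_{k+1}=a_k-(\ell_k^2+\ell_{k+1}^2)/2=(1-o(1))a_k>0$. Passing from $a_k$ to $a_{k+1}$ thus changes each scale by a factor $1+o(1)$, and (3.5) holds for $k+1$.

For sufficiently small $a_0$, the construction can therefore be continued indefinitely, with

$$m_{k+1}-m_k\asymp\hat s(a_k),\qquad a_k-a_{k+1}\asymp\frac{a_k\hat s(a_k)}{\omega(a_k)}. \tag{3.7}$$

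The first main theorem quantifies this slow progress. The second shows that, for $\theta_k\le0.2$, no convex example is worse by more than an absolute factor.

**THEOREM 3.1.** *There is an absolute constant $\kappa>0$ with the following property. Given $\gamma,L,R>0$, let $\varepsilon>0$ be smaller than a threshold depending only on $\gamma,L,R$. Then for every search-free rule there is a problem in $\mathcal C(\gamma,L,R)$, on $\mathbb R^2$, such that*

$$\|\nabla f(\xi)\|>\varepsilon,\qquad f(\xi)-\min f>R\varepsilon$$

*for $\xi\in\{x^k,y^k\}$ and all $k\le\kappa Q(\varepsilon)$. The set $\{f\le f(x^0)\}$ has diameter at most $3R$.*

**THEOREM 3.2.** *There is an absolute constant $C$ with the following property. Given $\gamma,L,R>0$, let $\varepsilon>0$ be smaller than a threshold depending only on $\gamma,L,R$. Then every run with $\theta_k\in[0.1,0.2]$ on a problem in $\mathcal C(\gamma,L,R)$ satisfies $N(\varepsilon)\le CQ(\varepsilon)$.*

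By (2.3), all $x^k$ and $y^k$ lie within $3R$ of a minimizer, so Theorem 3.2 also bounds function values. For $\theta_k\in[0.1,0.2]$ and large $k$, the worst-case error of the best function value after $k$ iterations is thus of exact order

$$\gamma^{3/5}L^{2/5}R^{13/5}\,k^{-9/5}.$$

## 4. Complexity Analysis

*Proof of Theorem 3.1.* By (2.1), assume that $\gamma=R=1$. Use the construction with $\omega=1$ and $a_0=20\varepsilon$, and stop after tent $K=\lfloor\kappa'/\hat s(a_0)\rfloor$. If $\kappa'>0$ is a small absolute constant, (3.7) gives $a_K\ge a_0/2$ and $m_K\le1/8$. Note that $K\asymp L^{2/9}\varepsilon^{-5/9}$.

To the right of tent $K$, the slope of $h$ is $-a'$ for some $a'\in[a_0/3,a_0]$. Add a last tent with center $1/2$ and height $\sqrt{2a'}$. Then $(1/2,1/2)$ minimizes $f$, and its distance from $x^0$ is $1/\sqrt2+o(1)<1$.

For $k<K$, the first coordinates of $x^k$ and $y^k$ are at most $1/6$. Also $h'\le-a_0/3$ on $(-\infty,1/3]$. At these points, (3.2) gives $\|F\|\ge a_0/(3\sqrt2)>\varepsilon$, and

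$$f-\min f\ge h(1/6)-h(1/3)\ge a_0/18>\varepsilon.$$

It remains to bound the sublevel set. We have $f(x^0)=o(a_0)$ and $h\ge-a_0/2$. Furthermore, $h'\le-a_0$ for $u\le0$, and $h'\ge a_0/3$ to the right of the last tent. Hence $f(u,z)\le f(x^0)$ forces $-o(1)\le u\le2+o(1)$ and $|u-z|=o(1)$. The diameter is at most $2\sqrt2+o(1)<3$. □

We turn to the upper bound. From now on, $C$ denotes absolute constants, and

$$g_k=\|F(x^k)\|,\qquad \beta_k=\frac{\|E^k\|}{\|s^k\|},\qquad \Delta_k=1+\log\frac{g_{k+1}}{g_k}.$$

For any integer $N$ with $2\le N\le N(\varepsilon)$, we have $g_0\le LR$ and $g_{N-1}>\varepsilon$. Telescoping gives

$$N-1\le\log\frac{LR}\varepsilon+\sum_{k=0}^{N-2}\Delta_k. \tag{4.1}$$

It therefore suffices to bound sums of the $\Delta_k$.

**LEMMA 4.1.** *Let the problem belong to $\mathcal M(1,L,R)$, and let $\theta_k\in[0.1,1]$.*

(1) *If $\|v^k\|>1$, then $\Delta_k\le C(1+L^{2/5})\|s^k\|^2$.*

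(2) *If $\|s^k\|\le4c_k$, then $\Delta_k\le C\big(c_k+(Lc_k^4\beta_k)^{2/9}\big)$.*

*Proof.* We have $g_{k+1}\le\|v^k\|+Lc_k\|E^k\|$ and $1/g_k\le100c_k^2$. By (2.2),

$$g_{k+1}/g_k\le150\big(c_k\|s^k\|+Lc_k^3\|E^k\|\big).$$

In case (1), $c_k\le\frac32\|s^k\|$, so the ratio is at most $C(\|s^k\|^2+L\|s^k\|^5)$. In case (2), it is at most $C(c_k^2+Lc_k^4\beta_k)$.

Let $t$ be the expression multiplying $C$ in the asserted bound. In both cases $g_{k+1}/g_k\le C\max\{t,t^{9/2}\}$. The claims follow because $t^{-1}\big(1+\log(C\max\{t,t^{9/2}\})\big)$ is bounded above on $(0,\infty)$. □

We next study a stretch of iterations in which the best residual decreases by less than a factor of two. After scaling and renumbering, this is the setting

$$F=\nabla f,\qquad \|v^0\|\le2,\qquad \|v^k\|>1\ \text{ and }\ \theta_k\in[0.1,0.2]\quad(0\le k\le K). \tag{4.2}$$

Under (4.2), the relations (2.2) give

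$$c_k\|s^k\|\le\tfrac1{25},\qquad \|r^k\|\le\tfrac1{50}\|s^k\|,\qquad c_k\le1.02\|s^k\|,\qquad c_k\le0.21,\qquad \|s^0\|\le3c_0. \tag{4.3}$$

The sequence $\{\|v^k\|\}$ need not decrease. We therefore work with exact proximal sequences, restarted periodically from the current iterate.

Divide $\{0,\dots,K\}$ into consecutive nonempty blocks $I_0=\{0\},I_1,\dots,I_J$, and put

$$T_j=\sum_{k\in I_j}c_k,\qquad A_j=\sum_{k\in I_j}\|r^k\|^2,\qquad W=\sum_{j=1}^{J-1}\frac{A_{j-2}+A_{j-1}}{T_j^2},$$

where $A_{-1}=0$. Note that $W$ does not involve the last block.

**LEMMA 4.2.** *Assume (4.2). For every such partition there are numbers $\delta_k\ge0$ and vectors $\bar s^k$, $1\le k\le K$, such that*

$$\sum_{k=1}^K\delta_k\le8+W,\qquad \|\bar s^k\|\le c_k\sqrt{4+W},$$

*and, for $j\ge1$,*

$$\sum_{k\in I_j}\|s^k-\bar s^k\|^2\le A_{j-1}+A_j,\qquad \beta_k^2\le13(A_{j-1}+A_j+\delta_k)\quad(k\in I_j).$$

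*Proof.* Let $k_j=1+\max I_j$. Define exact sequences by $p_j^{k+1}=(I+c_kF)^{-1}p_j^k$, started from

$$p_0^1=y^0,\qquad p_j^{k_{j-1}}=x^{k_{j-1}}\quad(j\ge1).$$

We have $\|x^{k_j}-p_j^{k_j}\|^2\le A_j$. This follows from $x^1=y^0-r^0$ if $j=0$, and from Lemma 2.1 otherwise.

On the block $I_j$ we compare the iterates with the sequence $p_{j-1}$. For $k\in I_j$, set

$$\bar s^k=p_{j-1}^{k+1}-p_{j-1}^k,\qquad \delta_k=\|F(p_{j-1}^k)\|^2-\|F(p_{j-1}^{k+1})\|^2.$$

Summing Lemma 2.1 shows that $A_{j-1}+A_j$ bounds each of the quantities

$$\sum_{k\in I_j}\|s^k-\bar s^k\|^2,\qquad \|x^{k_j}-p_{j-1}^{k_j}\|^2,\qquad \|x^k-p_{j-1}^k\|^2+\|r^k\|^2\quad(k\in I_j).$$

The bound on $\beta_k$ is now Lemma 2.4.

Let $G_j=\|F(p_j^{k_j})\|^2$ and $D_j=\sum_{k\in I_j}\delta_k$, with $G_{-1}=G_0\le4$ and $D_0=0$. Apply Lemma 2.2 to the sequence $p_j$ on $I_j$, taking $\xi=y^0$ if $j=1$ and $\xi=p_{j-2}^{k_{j-1}}$ if $j\ge2$. This gives

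$$G_j\le G_{j-2}-D_{j-1}+\frac{A_{j-2}+A_{j-1}}{T_j^2}. \tag{4.4}$$

Hence $G_j\le4+W$ for $j\le J-1$. Since $\|\bar s^k\|^2\le c_k^2G_{j-1}$ on $I_j$, the bound on $\bar s^k$ follows.

Finally, sum (4.4) over $1\le j\le J-1$, and use $D_J\le G_{J-1}$ and $D_{J-1}\le G_{J-2}$. The result is $\sum_jD_j\le8+W$. □

We apply Lemma 4.2 twice. Blocks of roughly equal duration first show that the errors are square summable with an absolute bound.

**COROLLARY 4.3.** *Under (4.2), with sums over $0\le k\le K$,*

(1) $\sum\|r^k\|^2\le5/8$,

(2) $\sum\|E^k\|^2\le C$,

(3) $\sum_{k:\ \|s^k\|>4c_k}\|s^k\|^2\le C$.

*Proof.* Let $S$ be the sum in (1). We argue by induction on $K$. By (4.3), $A_0<0.001$, which settles the case $K=0$.

For $j\ge1$, end the block $I_j$ as soon as $T_j\ge1/2$ or the index $K$ is reached. Then $T_j\le0.71$ and $\sum_{k\in I_j}c_k^2\le0.15$. The induction hypothesis gives

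$$W\le8\sum_{k<K}\|r^k\|^2\le5.$$

Thus Lemma 4.2 holds with $\|\bar s^k\|\le3c_k$ and $\sum\delta_k\le13$.

Let $U_j=(\sum_{k\in I_j}\|s^k\|^2)^{1/2}$. By Minkowski's inequality and (4.3),

$$U_j\le3\sqrt{0.15}+\sqrt{A_{j-1}+A_j}\le1.17+\frac{U_{j-1}+U_j}{50}.$$

Since $U_0\le0.63$, we get $U_j\le5/4$ for all $j$. Consequently $\sum_{k\in I_j}c_k\|s^k\|\le\frac54\sqrt{0.15}<\frac12$.

Now $\|r^k\|=c_k\|s^k\|\beta_k$ and $c_k\|s^k\|\le1/25$. Lemma 4.2 therefore yields

$$A_j\le\frac{13}{50}(A_{j-1}+A_j)+\frac{13}{625}\sum_{k\in I_j}\delta_k.$$

Summing over $j\ge1$ gives $S\le0.001+0.52\,S+0.2704$, so $S<5/8$. This proves (1).

For (2), we have $\|E^0\|\le1$ and

$$\sum_{k\in I_j}\|E^k\|^2\le13\,U_j^2\Big(A_{j-1}+A_j+\sum_{k\in I_j}\delta_k\Big).$$

The sum of the right side over $j$ is at most $C$.

For (3), if $\|s^k\|>4c_k$, then $k\ge1$ and $\|s^k\|\le4\|s^k-\bar s^k\|$. It remains to use $\sum\|s^k-\bar s^k\|^2\le2S$. □

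In the second application, the blocks adapt to the local size of $c_k$. This allows for a long step followed by many short ones.

**COROLLARY 4.4.** *Under (4.2), with $T=\sum_{k=0}^Kc_k$,*

$$\sum_{k=0}^K(c_k^4\beta_k)^{2/9}\le CT^{8/9}.$$

*Proof.* Fix $\lambda\in(0,1]$. For $j\ge1$, end $I_j$ as soon as $T_j\ge\lambda T_{j-1}$ or the index $K$ is reached. Since $A_j\le T_j^2\sum_{k\in I_j}\|E^k\|^2$, Corollary 4.3(2) gives $W\le C\lambda^{-4}$.

Let $P$ be the set of last indices of the blocks, including $0$. The other indices of $I_j$ have total duration less than $\lambda T_{j-1}$. Using Lemma 4.2, Corollary 4.3(1) and $\beta_0\le1$, we obtain

$$\sum_{k\notin P}c_k\le\lambda T,\qquad \sum_{k\in P}\beta_k^2\le C\lambda^{-4}.$$

Give the index $k$ probability $c_k/T$, and consider the random variable $Y(k)=T\beta_k^2/c_k$, which does not depend on $\lambda$. Markov's inequality on $P$ gives

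$$\Pr(Y>t)\le\lambda+C\lambda^{-4}/t.$$

For $t\ge1$, choose $\lambda=t^{-1/5}$ to get $\Pr(Y>t)\le Ct^{-1/5}$. Since $1/9<1/5$, the expectation of $Y^{1/9}$ is at most $C$. This expectation equals $T^{-8/9}\sum_k(c_k^4\beta_k)^{2/9}$. □

*Proof of Theorem 3.2.* We first show that (4.2), for a problem in $\mathcal C(1,L,R)$, implies

$$\sum_{k=0}^K\Delta_k\le C\big(1+L^{2/5}+R+L^{2/9}R^{8/9}\big). \tag{4.5}$$

Let $t_k=c_0+\dots+c_k$. Let $\{p^k\}$ be the exact proximal sequence with parameters $c_k$ and $p^0=x^0$, and let $\bar s^k=p^{k+1}-p^k$. Lemma 2.2, with $\xi$ a minimizer, gives $\|F(p^{k+1})\|\le R/t_k$.

If $t_k>2R$, then $\|\bar s^k\|\le c_k/2\le0.51\|s^k\|$, so $\|s^k\|\le3\|s^k-\bar s^k\|$. By Lemma 2.1 and Corollary 4.3(1), the sum of $\|s^k\|^2$ over these indices is at most $C$. By Corollary 4.3(3), the same is true for the indices with $\|s^k\|>4c_k$. According to Lemma 4.1(1), these two groups contribute at most $C(1+L^{2/5})$ to (4.5).

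Lemma 4.1(2) applies to the remaining indices. They all lie in the initial segment $\{k:t_k\le2R\}$. Corollary 4.4, applied to that segment, bounds their contribution by $C(R+L^{2/9}R^{8/9})$. This proves (4.5).

Now normalize the original problem so that $\gamma=R=1$, and take an integer $N$ with $2\le N\le N(\varepsilon)$. For $\eta=\varepsilon,2\varepsilon,4\varepsilon,\dots$, group together the indices $k\le N-2$ with

$$\eta<\min_{i\le k}\|v^i\|\le2\eta.$$

Each nonempty group is an interval on which $\|v^k\|>\eta$, and $\|v^k\|\le2\eta$ at its first index. It also has $\eta<\|v^0\|\le2L$.

Apply (2.1) with $t=\sqrt\eta$. The group then satisfies (4.2), and the $\Delta_k$ are unchanged. In view of (2.3), we may use (4.5) with $L\eta^{-1/2}$ and $\eta^{-1/2}$ in place of $L$ and $R$. Summing over $\eta$ and using (4.1), we get

$$N\le C\Big(\log(2+L/\varepsilon)+L^{2/5}\varepsilon^{-1/5}+\varepsilon^{-1/2}+L^{2/9}\varepsilon^{-5/9}\Big).$$

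The last term is $Q(\varepsilon)$, and it dominates the others for small $\varepsilon$. □

## 5. Two Extensions

### 5.1. A SINGLE SLOW FUNCTION

The function in Theorem 3.1 depends on $\varepsilon$. This dependence can be removed at a logarithmic cost.

**THEOREM 5.1.** *For all $\gamma,L,R>0$ and every fixed search-free rule, there are a problem in $\mathcal C(\gamma,L,R)$ on $\mathbb R^2$ and a number $\kappa>0$ such that*

$$\|\nabla f(\xi)\|\ge\frac{\kappa}{k^{9/5}(\log k)^{16/5}},\qquad f(\xi)-\min f\ge\frac{\kappa}{k^{9/5}(\log k)^{26/5}}$$

*for $\xi\in\{x^k,y^k\}$ and all sufficiently large $k$.*

*Proof.* Assume $\gamma=R=1$, and carry out the entire construction of Section 3 with $\omega(a)=\log^{-2}(1/a)$. Constants may now depend on $L$.

By (3.7), $a_k\downarrow0$. If $2^{-i}\le a_0$, the number of indices with $a_k\in(2^{-i-1},2^{-i}]$ is of order

$$\omega(2^{-i})/\hat s(2^{-i})\asymp2^{5i/9}i^{-16/9}.$$

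Over these indices, $m_k$ advances by a distance of order $i^{-2}$. Hence $m_k$ has a finite limit $m_\infty$, which tends to zero with $a_0$. Since $h'(m_\infty)=0$, the point $(m_\infty,m_\infty)$ minimizes $f$. For small $a_0$ it lies within distance $1$ of $x^0$. The infinite sum in (3.1) is still 1-Lipschitz, because it equals the supremum of its terms.

Summing the counts above gives $k\asymp a_k^{-5/9}\log^{-16/9}(1/a_k)$ for large $k$. That is,

$$a_k\asymp k^{-9/5}(\log k)^{-16/5}.$$

The first estimate follows from (3.2). To the right of $m_{k+1}$ there is an interval of length of order $\omega(a_k)$ on which $-h'\asymp a_k$. This gives the second estimate. □

### 5.2. GENERAL MONOTONE EQUATIONS

For monotone equations, the perturbations can be placed along a spiral. This separates (1.2) from the method of Monteiro and Svaiter, which takes the same two steps but searches for $c_k$.

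**THEOREM 5.2.** *Fix $\gamma,L,R>0$. There are constants $\kappa_1,\kappa_2>0$, depending on $\gamma,L,R$, such that the following hold for all sufficiently small $\varepsilon$.*

(1) *Every run of Algorithm 3.1 on a problem in $\mathcal M(\gamma,L,R)$ has $N(\varepsilon)\le\kappa_1\varepsilon^{-6/5}$.*

(2) *For every search-free rule, some problem in $\mathcal M(\gamma,L,R)$ on $\mathbb R^3$ has $N(\varepsilon)\ge\kappa_2\varepsilon^{-10/9}$.*

*Proof.* (1) Apply (2.1) with $t=\sqrt{\varepsilon/\gamma}$, so that the target accuracy becomes $1$. Combining (4.1), Lemma 4.1(1) and (2.3), and returning to the original constants, gives

$$N(\varepsilon)\le1+\log\frac{LR}\varepsilon+C\,\frac{\gamma R^2}\varepsilon\Big(1+\frac{L^{2/5}}{(\gamma\varepsilon)^{1/5}}\Big).$$

(2) Assume $\gamma=R=1$, and let constants depend on $L$. Use the scales (3.3) with $\omega=1$, $\Lambda=L/3$ and the fixed value $a=5\varepsilon$. Identify $\mathbb R^2$ with $\mathbb C$. Fix a smooth, compactly supported $\chi:\mathbb C\to\mathbb R$ with $\chi(0)=0$, $\nabla\chi(0)=(1,0)$ and $\|\nabla^2\chi\|\le1$. On $\mathbb C\times\mathbb R$, let

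$$F(u,z)=\big((\mu+\mathrm ia)u,\ \Lambda z+\psi(u)\big),\qquad \mu=\hat\ell^{\,2}\max|\nabla\chi|^2/\Lambda.$$

Note that $\mu=o(a)$ and $\hat c\mu\asymp\hat s^2$.

Write $x^k=(u_k,z_k)$ and $q_k=\Lambda z_k$, and start from $u_0=1/2$, $q_0=\hat q$. Whatever $\psi$ is, $y^k$ and $x^{k+1}$ have the same first component,

$$u_{k+1}=\frac{u_k}{1+c_k(\mu+\mathrm ia)}.$$

We define successively the terms of

$$\psi(u)=\sum_k\ell_k^2\,\chi\Big(\frac{u-u_k}{\ell_k\tau_k}\Big),\qquad \ell_k=\frac{\hat\ell\,q_k}{\hat q},\qquad \tau_k=-\frac{\mathrm iu_k}{|u_k|}.$$

We claim that, as long as $|u_k|\ge1/4$, we have $\hat q/500\le q_k\le\hat q$ and the terms have disjoint supports.

Suppose that this holds up to index $k$. Then $\psi(u_k)=0$ and $\nabla\psi(u_k)=\ell_k\tau_k$. Hence $\|F(x^k)\|=(1+o(1))q_k$ and $c_k\asymp\hat c$. Each step so far, including the present one, turns $u$ clockwise through an angle of order $\hat s$ and reduces $|u|$ by an amount of order $\hat s^2$.

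Any two of the points $u_0,\dots,u_{k+1}$ are therefore at least a constant multiple of $\hat s$ apart. If the total angle between them is at most $\pi$, this follows from the angle. Otherwise, at least a constant multiple of $1/\hat s$ steps separate them, and it follows from the moduli. The supports have radius $O(\hat\ell)=o(\hat s)$, so the earlier terms vanish near $u_{k+1}$. Thus $\psi(u_{k+1})=0$.

The Newton and extragradient equations for the last coordinate now give

$$z_{k+1}=\frac{z_k+c_k^2\Lambda\ell_k\langle\tau_k,u_{k+1}-u_k\rangle}{1+c_k\Lambda},\qquad \langle\tau_k,u_{k+1}-u_k\rangle=(1+o(1))c_ka|u_k|.$$

Since $c_k\Lambda\to\infty$ and $\Lambda a\hat\ell=\hat q^2$, we conclude that

$$q_{k+1}=o(\hat q)+(1+o(1))\Lambda c_k^2a\ell_k|u_k|=\big(\theta_k^2|u_k|+o(1)\big)\hat q\in[\hat q/500,\ \hat q].$$

So $\ell_{k+1}\le\hat\ell$, and the support of the new term is disjoint from the earlier ones. This proves the claim, and shows that the data already seen by the rule remain unchanged.

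We stop after a small constant multiple of $\hat s^{-2}\asymp\varepsilon^{-10/9}$ steps, while $|u_k|\ge1/4$ still holds. All residuals up to that point are at least $a/4>\varepsilon$.

The resulting $F$ is monotone because $|\nabla\psi|^2\le\mu\Lambda$. Its Jacobian is 1-Lipschitz and has norm at most $\Lambda+o(1)<L$. Finally, $F(0)=0$ and $\|x^0\|<1$. □

## 6. Concluding Remarks

On convex functions with bounded and Lipschitz continuous Hessian, $k^{-9/5}$ is the best worst-case rate that a deterministic search-free rule can obtain from (1.2). It is attained, for example, by $\theta_k\equiv0.1$. The lower bounds concern this iteration only. They do not apply to linesearch variants or to other second-order methods.

Two questions remain open. We have proved the matching upper bound only for $\theta_k\le0.2$, because the absorption argument in Corollary 4.3 needs a small parameter. We do not know whether larger values of $\theta_k$ can be slower still. For general monotone equations, the exponents $10/9$ and $6/5$ do not match. The proof of Theorem 3.2 does not carry over to that case, since Lemmas 2.2 and 2.3 both require $F$ to be a gradient.
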